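# A Polynomial-Time Local-Minimizer Oracle for Quartic Models up to a Sharp Curvature Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Third-order Newton methods rely on the fact that the strict local minimizer of a cubic polynomial can be computed by semidefinite programming. For quartic polynomials, local minimization is NP-hard. We locate the boundary between these two behaviors. Let $\psi$ be a rational polynomial of degree at most four in $n$ variables whose quartic part is bounded above by $\frac{\sigma}{4}\|x\|^4$; its other terms are arbitrary. Call a local minimizer $\mu$-stable if the Hessian there is at least $\mu I$, where $\mu>0$, and fix $\delta\in(0,1]$. If $\mu\ge(1+\delta)\sigma R^2$, a ball of radius $R$ contains at most $1+1/\delta$ such minimizers, and we compute all of them to any prescribed accuracy in deterministic polynomial time. If only $\mu\ge\sigma R^2/(1+\delta)$ is required, the ball can contain $2^{n^{c}}$ of them for some $c=c(\delta)>0$, and detecting one is NP-hard, already for the models used in third-order adaptive regularization. The case $\sigma=0$ extends the tractability of cubics to every quartic with nonpositive leading form, in time polynomial in the size of $\psi$ and the bit lengths of $R$, $\mu$ and the accuracy. No sum-of-squares certificate is needed, and the result holds although it is NP-hard to decide whether such a quartic has a positive semidefinite Hessian anywhere.

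## 1. Introduction

We consider the problem of computing local minimizers of
$$
\psi:\mathbb R^n\to\mathbb R,\qquad \psi \text{ a polynomial of degree at most four}. \tag{1.1}
$$
It is the inner problem of several higher-order methods for nonconvex optimization. Adaptive regularization of order three (AR3) [7] works with a cubic Taylor polynomial plus $\frac\sigma4\|s\|^4$, and a fourth-order Newton method works with a quartic Taylor polynomial.

In degree three the problem is well understood. Ahmadi and Zhang [3] showed that a cubic has at most one strict local minimizer and that semidefinite programming (SDP) finds it, however far it lies from the starting point. Silina and Zhang [19] built a third-order Newton method on this oracle, and interior-point methods for the oracle are studied in [21]. In degree four, deciding whether a local minimizer exists is strongly NP-hard [3, 4].

This contrast has shaped the design of algorithms. To globalize the third-order Newton method, Cai, Zhu, Cartis and Zardini [8] choose a quadratic Levenberg–Marquardt term because it keeps the model cubic. They leave tractable local-minimizer oracles for quartically regularized models as a direction for research. Other approaches handle models of degree four or more through convexity [16], sum-of-squares convexity [1], or sum-of-squares certificates for sufficiently regularized models [20]. Approximate stationary points of a smooth objective can also be found at essentially the third-order rate without such an oracle [14, 15], but those guarantees do not concern locating a given local minimizer. Further hardness results for critical points of low-degree polynomials are in [2].

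We therefore ask how far the cubic oracle extends into degree four. The answer depends on one ratio, $\sigma R^2/\mu$. Here $\sigma$ is a one-sided bound on the quartic part, $R$ is the search radius, and $\mu$ is the curvature at the minimizer sought. The transition occurs where this ratio equals one.

### 1.1. Contributions and organization

Our first contribution is an oracle for the range $\mu\ge(1+\delta)\sigma R^2$ (Theorem 4.4). For fixed $\delta$, it approximates in polynomial time every local minimizer in the ball at which the Hessian is at least $\mu I$. Curvature is assumed only at the minimizer. The terms of degree at most three and the negative values of the quartic part affect the cost only through their bit length.

When $\sigma=0$, the condition holds for all $R$ and $\mu$, which then enter the cost only through their bit lengths (Corollary 4.5). This covers every quartic with nonpositive leading form. These are exactly the leading forms that rule out two nondegenerate local minimizers (Remark 2.3). The cubic method does not carry over to this class. It works on the region where the Hessian is positive semidefinite, and here it is NP-hard even to decide whether that region is empty (Remark 5.4).

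Our second contribution is that the constant one cannot be improved unless $\mathrm P=\mathrm{NP}$ (Theorem 5.3). For every fixed $\delta>0$, the problem is NP-hard under the condition $\mu\ge\sigma R^2/(1+\delta)$, even for AR3 models. The possible number of minimizers jumps at the same place, from a constant to $2^{n^c}$ (Corollary 2.2 and Proposition 5.2).

The main new ingredient is Lemma 3.1. It gives an explicit hyperplane that, below the threshold, separates a Gaussian distribution from an unknown stable minimizer in the space of first and second moments. Several supporting ideas are borrowed:

- The ellipsoid method with cuts that are valid only at the solution is used for Minty variational inequalities in [5].
- Matching two moments by a Gaussian is a standard rounding device [6].
- Branching on a direction of large variance is familiar from list-decodable estimation [9], and our counting bound is Rankin's packing argument [17].
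- The hardness proof uses a sparse expanding system of parity checks, whose origins are discussed before Lemma 5.1.

Section 2 fixes notation and proves the basic bounds. Section 3 describes the oracle and Section 4 analyzes it. Section 5 proves that the threshold is sharp, and Section 6 concludes.

## 2. Preliminaries and Notation

**Norms and tensors.** We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces, and $B(c,R)$ for the closed ball. For a symmetric tensor $T$, the expression $T[x]^j$ denotes its contraction with $j$ copies of $x$.

**Quartic models.** The *leading form* $q$ of $\psi$ is its homogeneous part of degree four, possibly zero. Thus $\nabla^4\psi[u]^4=24\,q(u)$, and $q$ is unchanged by translations. An *AR3 model* is a polynomial with $q(u)=\frac\sigma4\|u\|^4$. For $\mu>0$, a point $x$ is a *$\mu$-stable minimizer* if
$$
\nabla\psi(x)=0,\qquad \nabla^2\psi(x)\succeq\mu I .
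$$

**Model of computation.** All input data are rational, and running times are in the Turing model. We denote the total bit length of the input by $N\ge n$.

### 2.1. The local-minimizer problem

Minimizers are irrational in general, so the problem needs a tolerance. Given $\psi$, $R>0$, $\mu>0$ and $0<\epsilon\le\min\{1,\mu/2\}$, a *local-minimizer oracle* must return a finite, possibly empty, list of rational points with two properties.

- **(O1)** Every $\mu$-stable minimizer in $B(0,R)$ is within $\epsilon$ of a listed point.
- **(O2)** Every listed point is within $\epsilon$ of a $(\mu-\epsilon)$-stable minimizer in $B(0,R+\epsilon)$.

Bounds such as $R$ and $\mu$ are natural even for cubics, where the exact problem is at least as hard as semidefinite feasibility [3].

### 2.2. Standing assumption and basic bounds

**Assumption 1 (One-sided bound).** A number $\sigma\ge0$ is given such that
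$$
q(u)\le\tfrac\sigma4\|u\|^4\qquad\text{for all }u\in\mathbb R^n .
$$

This is a promise, and the algorithm never verifies it.

The following identity is the error formula of the trapezoidal rule. Like the model-decrease identity in [8], it involves the Hessians at both ends of a step.

**Lemma 2.1 (Two-point identity).** *For all $x,m\in\mathbb R^n$ and $u=x-m$,*
$$
u^\top\big(\nabla^2\psi(x)+\nabla^2\psi(m)\big)u-2\big(\nabla\psi(x)-\nabla\psi(m)\big)^\top u=4q(u). \tag{2.1}
$$

*Proof.* With $\varphi(t)=\psi(m+tu)$, the left side is $\varphi''(1)+\varphi''(0)-2\varphi'(1)+2\varphi'(0)$. This functional vanishes on $1,t,t^2,t^3$ and equals $4$ on $t^4$. The coefficient of $t^4$ in $\varphi$ is $q(u)$. ∎

**Corollary 2.2 (Number of stable minimizers).** *Let Assumption 1 hold. If $\sigma=0$, there is at most one critical point with positive definite Hessian. If $\mu\ge(1+\delta)\sigma R^2$ with $\delta>0$, then $B(0,R)$ contains at most $1+1/\delta$ $\mu$-stable minimizers.*

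*Proof.* For two distinct $\mu$-stable minimizers, (2.1) gives $2\mu\le\sigma\|u\|^2$. This is impossible if $\sigma=0$. Otherwise $\|u\|^2\ge2(1+\delta)R^2$. For $k$ such points in the ball,
$$
k(k-1)(1+\delta)R^2\le\sum_{i<j}\|x_i-x_j\|^2\le k\sum_i\|x_i\|^2\le k^2R^2 ,
$$
and so $k\le1+1/\delta$. ∎

**Remark 2.3 (Nonpositivity is necessary for uniqueness).** Suppose that $q$ is positive somewhere, say at $e_1$ after a rotation. Write $x=(t,y)$ and $b=\nabla_yq(1,0)$. The polynomial
$$
q(t,y)-2q(e_1)t^2-t\,b^\top y+K\|y\|^2
$$
has critical points at $\pm e_1$. Its second derivative in $t$ there is $8q(e_1)>0$, so both Hessians are positive definite for large $K$.

We use the central-cut ellipsoid method in the following form.

**Lemma 2.4 (Ellipsoid method [13, Theorem 3.2.1]).** *Suppose that a polynomial-time rule assigns to every $z\in\mathbb Q^d$ a closed rational halfspace $H(z)$ with $z$ on its boundary. Given a rational $\nu>0$, one can generate in polynomial time points $z_1,\dots,z_k$ such that $[-1,1]^d\cap\bigcap_iH(z_i)$ has volume less than $\nu^d$. In particular, this set contains no cube of side $\nu$.*

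We also use the fact that Gaussian elimination decides in polynomial time whether a rational symmetric matrix $A$ is positive semidefinite. If it is not, elimination returns a rational $v$ with $v^\top Av<0$.

## 3. The Gaussian-Cut Oracle

A hyperplane in $\mathbb R^n$ built from the gradient is of little use at a point where $\psi$ is nonconvex. We therefore search over pairs consisting of a mean and a covariance. We describe the search for the unit ball and reduce other balls to it by scaling.

### The lifted domain and the cut

Let
$$
\mathcal K=\{z=(m,X)\in\mathbb R^n\times\mathbb S^n:\ X\succeq mm^\top,\ \operatorname{Tr}X\le1\},
$$
with coordinates $m_i$ and $X_{ij}$ for $i\le j$. This is a convex subset of $[-1,1]^d$, where $d=n+n(n+1)/2$. It contains the cube of side $1/(4n^2)$ centered at $(0,I/(2n))$.

Each $x\in B(0,1)$ has the *lift* $(x,xx^\top)\in\mathcal K$. A polynomial $h$ of degree at most two defines an affine function $\hat h(m,X)$, obtained by replacing $x_i$ with $m_i$ and $x_ix_j$ with $X_{ij}$. At a lift, $\hat h(x,xx^\top)=h(x)$.

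For $z=(m,X)\in\mathcal K$, put $\Sigma=X-mm^\top\succeq0$ and define
$$
h_z(x)=\operatorname{Tr}\big(\Sigma\,\nabla^2\psi(x)\big)-2\nabla\psi(m)^\top(x-m)-(x-m)^\top\nabla^2\psi(m)(x-m). \tag{3.1}
$$
Because $\psi$ has degree at most four, $h_z$ has degree at most two in $x$.

**Lemma 3.1 (Gaussian cut).** *Let Assumption 1 hold, let $z=(m,X)\in\mathcal K$, and let $x$ satisfy $\nabla^2\psi(x)\succeq\mu I$ and $\|\nabla\psi(x)\|\le\gamma$. With $u=x-m$ and $s=\operatorname{Tr}\Sigma$,*
$$
h_z(x)-\hat h_z(z)\ \ge\ \|u\|^2\big(\mu-\sigma\|u\|^2\big)+s\big(\mu-\sigma(s+2\|\Sigma\|)\big)-2\gamma\|u\|. \tag{3.2}
$$

*Proof.* Lemma 2.1 lets us replace the derivatives at $m$ in (3.1) by derivatives at $x$:
$$
h_z(x)=\operatorname{Tr}\big(\Sigma\nabla^2\psi(x)\big)+u^\top\nabla^2\psi(x)u-2\nabla\psi(x)^\top u-4q(u).
$$
Hence
$$
h_z(x)\ge\mu s+\mu\|u\|^2-2\gamma\|u\|-\sigma\|u\|^4. \tag{3.3}
$$

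Now let $\xi$ be a centered Gaussian vector with covariance $\Sigma$. The first two moments of $m+\xi$ are $m$ and $X$, so $\hat h_z(z)=\mathbb E\,h_z(m+\xi)$. Substitute
$$
\nabla^2\psi(m+\xi)=\nabla^2\psi(m)+\nabla^3\psi(m)[\xi]+\tfrac12\nabla^4\psi[\xi]^2
$$
into (3.1). The terms linear in $\xi$ have mean zero, and the two terms $\operatorname{Tr}(\Sigma\nabla^2\psi(m))$ cancel. What remains is
$$
\hat h_z(z)=\tfrac12\sum_{i,j,k,l}(\nabla^4\psi)_{ijkl}\,\Sigma_{ij}\Sigma_{kl}.
$$
Gaussian fourth moments satisfy $\mathbb E\,\xi_i\xi_j\xi_k\xi_l=\Sigma_{ij}\Sigma_{kl}+\Sigma_{ik}\Sigma_{jl}+\Sigma_{il}\Sigma_{jk}$. The sum above therefore equals $\frac13\mathbb E\,\nabla^4\psi[\xi]^4=8\,\mathbb E\,q(\xi)$. Consequently
$$
\hat h_z(z)=4\,\mathbb E\,q(\xi)\le\sigma\,\mathbb E\|\xi\|^4=\sigma\big(s^2+2\operatorname{Tr}\Sigma^2\big)\le\sigma s\big(s+2\|\Sigma\|\big). \tag{3.4}
$$
Subtracting (3.4) from (3.3) proves the claim. ∎

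**Remark 3.2 (Why no certificate is needed).** Assumption 1 is applied only at actual vectors, namely $u$ and the values of $\xi$. It is never applied to the fourth moments of a relaxation. For this reason $\frac\sigma4\|u\|^4-q(u)$ need not be a sum of squares.

### The framework

When $\sigma=\gamma=0$, inequality (3.2) gives a valid cut at every $z\in\mathcal K$. When $\sigma$ is close to $\mu$, it does so provided that $X$ has no large eigenvalue. Algorithm 1 records the directions in which this proviso might fail.

> **Algorithm 1: One run on the unit ball.**
>
> **Step 0: Initialization.** The input is $\psi$, $\mu$, $\epsilon$, $\delta\in(0,1]$ and a margin $\beta\ge\delta$. Set $\theta=\min\{1,\beta/6\}$. From the coefficients of $\psi$, compute a bound $\Gamma\ge1$ on the sum of the absolute coefficients of $h_z$, valid for all $z\in\mathcal K$. Set
> $$\omega=\min\Big\{\frac{\theta}{4n},\ \frac{\delta\mu\epsilon^2}{16\Gamma}\Big\},\qquad \nu=\frac{\omega}{4n^2}.$$
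>
> **Step 1: Cutting planes.** Apply Lemma 2.4 with the following rule at $z=(m,X)$.
>
> - (a) If $z\notin\mathcal K$, return a halfspace that contains $\mathcal K$.
> - (b) If $z\in\mathcal K$ and $X\not\preceq\theta I$, find a rational $v$ with $v^\top Xv>\theta\|v\|^2$. Record $v$ as a *direction* and return $\{(m',X'):v^\top X'v\le v^\top Xv\}$.
> - (c) Otherwise record $m$ as a *candidate*, and also as a direction if $m\ne0$. Return $\{z':\hat h_z(z')\ge\hat h_z(z)\}$. If $\hat h_z$ is constant, return any halfspace through $z$.
>
> **Step 2: Output.** Return the candidates and the directions.

The number $\Gamma$ has polynomial bit length, because the coordinates of $z$ are bounded by one. Rule (a) uses the trace constraint or a vector on which $\begin{pmatrix}X&m\\ m^\top&1\end{pmatrix}$ is negative. Thus Algorithm 1 runs in polynomial time.

A minimizer that is correlated with a recorded direction lies in a slightly smaller ball, and Algorithm 2 searches those balls recursively.

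> **Algorithm 2: $\mathrm{Search}(c,r,\beta)$.**
>
> **Step 1: Normalization.** Run Algorithm 1 on $\tilde\psi(x)=r^{-2}\psi(c+rx)$ with parameters $\mu$, $\epsilon/r$, $\delta$, $\beta$. Output $c+rm$ for every candidate $m$.
>
> **Step 2: Termination.** If $\beta\ge6$, stop.
>
> **Step 3: Branching.** Let $\theta=\beta/6$. Scale each recorded direction by a power of two to obtain $w$ with $\theta/8\le\|w\|^2\le\theta/2$. Round the coordinates of $w$ to the nearest multiples of $\theta/(32n)$, obtaining $\bar w$. For both signs, call
> $$\mathrm{Search}\big(c\pm r\bar w,\ (1-\theta/32)\,r,\ \tfrac{97}{96}\beta\big).$$

## 4. Complexity of the Oracle

The analysis has three parts.

- **Part 1. Outcome of a run.** Each stable minimizer is close to a candidate or correlated with a direction (Lemma 4.1).
- **Part 2. Depth of the recursion.** In the second case the minimizer lies in a ball with a larger margin. This bounds the depth (Lemma 4.2 and Theorem 4.3).
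- **Part 3. Verification.** A local test removes spurious candidates (Theorem 4.4).

We allow a small gradient throughout, since this is needed for Taylor models. Call $x$ a *target* if
$$
\nabla^2\psi(x)\succeq\mu I,\qquad\|\nabla\psi(x)\|\le\delta\mu\epsilon/16. \tag{4.1}
$$
The normalization in Algorithm 2 leaves Hessians unchanged and divides both gradients and $\epsilon$ by $r$. It therefore maps targets to targets. It replaces $\sigma$ by $\sigma r^2$.

**Lemma 4.1 (Outcome of a run).** *Let Assumption 1 hold with $\mu\ge(1+\beta)\sigma$, and let $x\in B(0,1)$ be a target. After Algorithm 1, at least one of the following holds:*

1. *$\|x-m\|\le\epsilon$ for some candidate $m$;*
2. *$\beta<6$ and $(v^\top x)^2\ge\frac\theta2\|v\|^2$ for some recorded direction $v$.*

*Proof.* Suppose that both fail. We show that the lift $z^*=(x,xx^\top)$ satisfies every cut of type (b) or (c) with room to spare.

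A cut of type (b) occurs only if $\theta<1$, that is, $\beta<6$. For such a cut,
$$
v^\top Xv-(v^\top x)^2\ge\tfrac\theta2\|v\|^2. \tag{4.2}
$$

At a cut of type (c), we have $mm^\top\preceq X\preceq\theta I$. Hence $\|m\|^2\le\theta$, $\|\Sigma\|\le\theta$ and $s\le1$. We also have $|m^\top x|\le\theta$. This is immediate if $\theta=1$ or $m=0$. In the remaining case $m$ is a recorded direction, so $|m^\top x|\le\sqrt{\theta/2}\,\|m\|\le\theta$. Therefore
$$
\|u\|^2\le1+3\theta,\qquad s+2\|\Sigma\|\le1+3\theta .
$$
Since $3\theta\le\beta/2$, $\beta\ge\delta$ and $\delta\le1$,
$$
\mu-\sigma(1+3\theta)\ge\mu\,\frac{\beta/2}{1+\beta}\ge\frac{\delta\mu}{4}.
$$
Lemma 3.1 and $\|u\|>\epsilon$ now give
$$
\hat h_z(z^*)-\hat h_z(z)\ge\frac{\delta\mu}{4}\|u\|^2-\frac{\delta\mu\epsilon}{8}\|u\|\ge\frac{\delta\mu\epsilon^2}{8}. \tag{4.3}
$$
In particular, $\hat h_z$ is not constant.

Consider $\mathcal K'=z^*+\omega(\mathcal K-z^*)$. This set lies in $\mathcal K$, so it survives all cuts of type (a). Its points differ from $z^*$ by at most $2\omega$ in each coordinate. Such a change alters $v^\top X'v$ by at most $2\omega n\|v\|^2$, and alters $\hat h_z$ by at most $2\omega\Gamma$. By (4.2), (4.3) and the choice of $\omega$, the set $\mathcal K'$ survives the other cuts as well. But $\mathcal K'$ contains a cube of side $\nu$, which contradicts Lemma 2.4. ∎

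**Lemma 4.2 (Progress of a branch).** *In the second case of Lemma 4.1, $x$ lies in one of the two balls $B(\pm\bar w,1-\theta/32)$. Moreover,*
$$
\mu\ge\big(1+\tfrac{97}{96}\beta\big)\,\sigma\,(1-\theta/32)^2 .
$$

*Proof.* Choose the sign of $w$ so that $w^\top x\ge\sqrt{\theta/2}\,\|w\|\ge\|w\|^2$. Then
$$
\|x-w\|^2\le1-\|w\|^2\le1-\theta/8\le(1-\theta/16)^2 .
$$
The first claim follows because $\|w-\bar w\|\le\theta/32$. For the second, use $\theta=\beta/6$ to get
$$
(1+\beta)(1-\theta/32)^{-2}\ge(1+\beta)(1+\theta/16)\ge1+\beta+\beta/96 . \qquad∎
$$

**Theorem 4.3 (Covering all targets).** *Let Assumption 1 hold, let $\delta\in(0,1]$ and $\mu,\epsilon>0$, and suppose that $\mu\ge(1+\delta)\sigma R^2$. Then $\mathrm{Search}(0,R,\delta)$ runs in time $N^{O(1+\log(1/\delta))}$, and every target in $B(0,R)$ is within $\epsilon$ of one of its outputs.*

*Proof.* By the inequality in Lemma 4.2, every call satisfies $\mu\ge(1+\beta)\sigma r^2$. Consider a target in the ball $B(c,r)$ of a call. By Lemmas 4.1 and 4.2, it is within $\epsilon$ of an output of that call, or it lies in the ball of a recursive call. At depth $j$ the margin is $\delta(97/96)^j$, which reaches $6$ at some depth $J=O(1+\log(1/\delta))$. There only the first alternative is possible. This proves the covering claim.

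Because of the rounding in Step 3, each level adds only polynomially many bits to $c$ and $r$. Since $J=O(N)$, all calls have input length $N^{O(1)}$, with an absolute exponent. Each call therefore takes time $N^{O(1)}$ and makes at most $N^{O(1)}$ recursive calls. The total time is $N^{O(J)}$. ∎

**Theorem 4.4 (Local-minimizer oracle).** *Let Assumption 1 hold, let $\delta\in(0,1]$, and suppose that*
$$
\mu\ge(1+\delta)\,\sigma R^2 .
$$
*Then a list satisfying (O1) and (O2) can be computed deterministically in time $N^{O(1+\log(1/\delta))}$. For fixed $\delta$ this time is polynomial.*

*Proof.* From the coefficients of $\psi$, compute a bound $\Lambda\ge\max\{1,\mu\}$ on $\|\nabla^2\psi\|$ and $\|\nabla^3\psi\|$ over $B(0,R+1)$. Set
$$
t=\frac{\epsilon}{4\Lambda},\qquad\epsilon'=\frac{\mu t}{4\Lambda}\le\frac t4 .
$$
Apply Theorem 4.3 with accuracy $\epsilon'$, and keep the outputs $m$ that satisfy
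$$
\|m\|\le R+\epsilon',\qquad\|\nabla\psi(m)\|\le\mu t/4,\qquad\nabla^2\psi(m)\succeq(\mu-\Lambda\epsilon')I .
$$
Every point within $\epsilon'$ of a $\mu$-stable minimizer in $B(0,R)$ passes these tests. This proves (O1).

Conversely, suppose that $m$ passes. The ball $B(m,2t)$ lies in $B(0,R+\epsilon)$, and on it
$$
\nabla^2\psi\succeq\big(\mu-\Lambda(\epsilon'+2t)\big)I\succeq(\mu-\epsilon)I\succeq\tfrac\mu2I .
$$
On its boundary, $\psi\ge\psi(m)-\mu t^2/2+\mu t^2>\psi(m)$. So $\psi$ attains its minimum over this ball at an interior point. That point is a $(\mu-\epsilon)$-stable minimizer within $2t\le\epsilon$ of $m$, which proves (O2). ∎

**Corollary 4.5 (Nonpositive leading form).** *If $q\le0$, the local-minimizer problem is solvable in polynomial time for arbitrary inputs $R$ and $\mu$.*

*Proof.* Apply Theorem 4.4 with $\sigma=0$ and $\delta=1$. One may start from $\beta=6$, so a single run of Algorithm 1 suffices. ∎

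**Remark 4.6 (At the threshold).** If $\mu=\sigma R^2$, the problem is solvable in time $N^{O(1+\log n)}$. Indeed, a point of the unit ball either has norm at most $1/2$ or has a coordinate of size at least $1/(2\sqrt n)$. The unit ball is therefore covered by the $2n+1$ balls of radius $1-1/(8n^2)$ centered at $0$ and $\pm e_i/(2n)$. On each of them Theorem 4.3 applies with $\delta=1/(4n^2)$, and the outputs are filtered as above.

### 4.1. Smooth objectives

Since Theorem 4.3 tolerates a small gradient, it also locates minimizers of a smooth function from its quartic Taylor model. The model itself need not have a local minimizer.

**Corollary 4.7 (One fourth-order evaluation).** *Let $f$ be $C^5$ near $B(x_0,R)$ with $\|\nabla^5f\|\le M$ on this ball. Suppose that the derivatives of $f$ at $x_0$ up to order four are given as rational data, and that $\nabla^4f(x_0)[u]^4\le6\sigma\|u\|^4$ for all $u$, where $\sigma\ge0$. Fix $\delta\in(0,1]$, and let $\mu,\epsilon>0$ satisfy*
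$$
\mu\ge(1+\delta)\sigma R^2+\tfrac13MR^3,\qquad\epsilon\ge\frac{2MR^4}{\delta\mu}.
$$
*Then one can compute in polynomial time a list containing a point within $\epsilon$ of every $\mu$-stable minimizer of $f$ in $B(x_0,R)$.*

*Proof.* Let $\psi$ be the quartic Taylor polynomial at $x_0$, and put $\mu'=\mu-MR^3/6$. Then $\mu'\ge\mu/2$ and $\mu'\ge(1+\delta)\sigma R^2$. At a $\mu$-stable minimizer $x$ of $f$ in the ball, Taylor's theorem gives
$$
\nabla^2\psi(x)\succeq\mu'I,\qquad\|\nabla\psi(x)\|\le MR^4/24\le\delta\mu'\epsilon/16 .
$$
Apply Theorem 4.3 with $\mu'$ in place of $\mu$, after translating $x_0$ to the origin. ∎

## 5. Sharpness of the Threshold

Equality is nearly attained in the proof of Corollary 2.2 by almost orthogonal minimizers on the boundary of the ball. We construct an AR3 model with many stable minimizers on a sphere, and then add variables that destabilize all those not encoding a satisfying assignment.

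The minimizers will be the solutions of a system of three-variable parity checks. The system needs many solutions and a constraint graph with small second eigenvalue. Such systems are studied as abelian Cayley high-dimensional expanders [10, 12]. We recall the idea of using algebraic curves to produce directions along which many functions are affine from a 2026 preprint on such expanders. We attribute it, from memory, to S. Mao. We claim no novelty for the next lemma, and prove it in Appendix A from standard facts about algebraic-geometry codes.

**Lemma 5.1 (Expanding parity checks).** *Fix $\eta\in(0,1)$. Given $k_0\ge2$, one can construct in time $k_0^{O_\eta(1)}$ an integer $n$ with $k_0\le n\le k_0^{O_\eta(1)}$ and a rational probability distribution $(p_{ijk})$ on ordered triples of distinct elements of $\{1,\dots,n\}$ such that:*

1. *$p$ is invariant under permutations of the triple and has uniform marginals;*
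2. *the matrix $A_{ij}=n\sum_kp_{ijk}$ satisfies $A\preceq\frac1n\mathbf 1\mathbf 1^\top+\eta I$;*
3. *every choice of signs $a_1,\dots,a_{k_0}$ extends to a vector $a\in\{\pm1\}^n$ with $a_ia_ja_k=1$ whenever $p_{ijk}>0$.*

Call a vector $a$ as in item 3 a *codeword*. For the rest of this section, fix $\delta\in(0,1]$ and a rational $\eta\in(0,\delta/10]$. Put $\mu=1-2\eta$, and choose a rational $R$ with $n\le R^2\le(1+\eta)n$. For every $\sigma\le(1+\eta)/n$,
$$
\sigma R^2\le1+3\eta\le1+\delta-4\eta\le(1+\delta)\mu. \tag{5.1}
$$
Define $T_{ijk}=np_{ijk}$ and
$$
\psi_0(x)=\frac{\|x\|^4}{4n}-\frac13T[x]^3 .
$$

**Proposition 5.2 (Many stable minimizers).** *Every codeword is a $\mu$-stable minimizer of $\psi_0$. Hence there is $c=c(\delta)>0$ such that, for infinitely many $n$, some AR3 model with $\sigma R^2\le(1+\delta)\mu$ has at least $2^{n^c}$ $\mu$-stable minimizers in $B(0,R)$.*

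*Proof.* Let $a$ be a codeword and $D=\operatorname{diag}(a)$. On the support of $p$ we have $a_ja_k=a_i$ and $a_k=a_ia_j$. Thus $T[a]^2=a$ and $T[a]=DAD$. It follows that $\nabla\psi_0(a)=a-a=0$ and
$$
\nabla^2\psi_0(a)=I+\tfrac2naa^\top-2DAD=I+2D\big(\tfrac1n\mathbf 1\mathbf 1^\top-A\big)D\succeq(1-2\eta)I .
$$
There are at least $2^{k_0}$ codewords, all of norm $\sqrt n\le R$. Finally, (5.1) applies with $\sigma=1/n$. ∎

**Theorem 5.3 (Hardness beyond the threshold).** *Fix $\delta\in(0,1]$, and consider instances that satisfy Assumption 1 and $\sigma R^2\le(1+\delta)\mu$.*

*(a) It is NP-hard to distinguish quartics that have a $\mu$-stable minimizer in $B(0,R)$ from quartics that have no local minimizer at all.*

*(b) It is NP-hard to distinguish AR3 models that have a $\mu$-stable minimizer in $B(0,R)$ from AR3 models that have no $(\mu-\epsilon)$-stable minimizer in $B(0,2R)$. This holds with $\mu\in[\frac45,1]$ and $\epsilon$ inverse polynomial in the dimension.*

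*In particular, unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time local-minimizer oracle in this range, even for AR3 models.*

*Proof.* We reduce from 3-SAT with $k_0$ variables and three distinct variables in each clause. Apply Lemma 5.1 and identify the Boolean variables with $x_1,\dots,x_{k_0}$, reading $+1$ as true.

For a clause $C$, let $\lambda_C(x)$ be the sum of its three literals, each written as $\pm x_i$. If a sign vector $a$ satisfies $C$, then $\lambda_C(a)\ge-1$. In the other direction:
$$
\text{if } x_i^2\ge\tfrac12 \text{ for all } i\le k_0 \text{ and } \lambda_C(x)\ge-2 \text{ for all } C,\text{ then the formula is satisfiable.} \tag{5.2}
$$
Indeed, a clause violated by the signs of $x$ would have $\lambda_C(x)\le-3/\sqrt2<-2$.

**Part (a).** Let $Q_1,Q_2,\dots$ be the polynomials $2x_i^2-1$ for $i\le k_0$ and $2+\lambda_C(x)$ for all clauses $C$. With one new variable $y_j$ for each of them, set
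$$
\psi(x,y)=\psi_0(x)+\sum_j\Big(y_j^2Q_j(x)-\frac{4n}{\eta}y_j^4\Big).
$$
Since $2y_j^2x_i^2-\frac{4n}\eta y_j^4\le\frac{\eta}{4n}x_i^4$, Assumption 1 holds with $\sigma=(1+\eta)/n$, and (5.1) applies.

Suppose that the formula is satisfiable, and extend a satisfying assignment to a codeword $a$. Then $(a,0)$ is a critical point in $B(0,R)$. Its Hessian is block diagonal, with blocks $\nabla^2\psi_0(a)\succeq\mu I$ and $2Q_j(a)\ge2$. So it is a $\mu$-stable minimizer.

Conversely, let $(x,y)$ be any local minimizer. The univariate function $y_j\mapsto y_j^2Q_j(x)-\frac{4n}\eta y_j^4$ has a local minimizer only if $Q_j(x)>0$. Thus all $Q_j(x)$ are positive, and the formula is satisfiable by (5.2).

**Part (b).** Let $\ell_1,\ell_2,\dots$ be the affine functions $1\pm x_i$ for $i\le n$ and $1+\lambda_C(x)$ for all clauses $C$. Set $K=150n$ and $\epsilon=1/(100n)$. In the variables $w=(x,y,t)$, with $t$ a scalar, define
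$$
\psi(w)=\frac{\|w\|^4}{4n}-\frac13T[x]^3+K\sum_jy_j^2\,\ell_j(x)-\eta t^2 .
$$
This is an AR3 model with $\sigma=1/n$.

If a codeword $a$ satisfies the formula, then $(a,0,0)$ is a critical point. Its Hessian is block diagonal, with blocks $\nabla^2\psi_0(a)$, $1+2K\ell_j(a)\ge1$ and $1-2\eta$. So it is a $\mu$-stable minimizer in $B(0,R)$.

Conversely, let $w\in B(0,2R)$ be a $(\mu-\epsilon)$-stable minimizer, and put $\rho=\|w\|^2/n\le5$. Stationarity gives
$$
y_j\big(\rho+2K\ell_j(x)\big)=0,\qquad t(\rho-2\eta)=0 .
$$

First we show that $y=0$. Suppose that $y_j\ne0$, and choose $i$ with $\partial\ell_j/\partial x_i=\pm1$. Since $T_{iik}=0$ for all $k$,
$$
\partial_{y_j}^2\psi=\frac{2y_j^2}{n},\qquad
\partial_{x_i}^2\psi=\rho+\frac{2x_i^2}{n}\le15,\qquad
|\partial_{x_i}\partial_{y_j}\psi|=2|y_j|\,\Big|\frac{x_i}n\pm K\Big|\ge2(K-3)|y_j| .
$$
The corresponding $2\times2$ principal minor is at most $30y_j^2-4(K-3)^2y_j^2<0$, a contradiction.

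Next, if $t\ne0$, then $\rho=2\eta$ and $\partial_t^2\psi=2t^2/n\le4\eta<\mu-\epsilon$. This is also a contradiction, so $t=0$.

The diagonal entries of the Hessian in $t$ and $y_j$ now give $\rho\ge1-\epsilon$ and $\rho+2K\ell_j(x)\ge0$. Hence
$$
\|x\|^2\ge n-\frac1{100},\qquad\ell_j(x)\ge-\frac1{50n}\quad\text{for all }j .
$$
In particular, $|x_i|\le1+1/(50n)$ for every $i$. Therefore
$$
x_i^2\ge n-\frac1{100}-(n-1)\Big(1+\frac1{50n}\Big)^2>0.9 .
$$
Also $\lambda_C(x)\ge-2$ for every clause, so the formula is satisfiable by (5.2).

For the last assertion, note that on the instance of part (b), a list satisfying (O1) and (O2) is nonempty exactly when the formula is satisfiable. ∎

**Remark 5.4 (The convexity region is intractable even when $\sigma=0$).** With the polynomials $Q_j$ of part (a), consider
$$
\psi(x,y)=K\|x\|^2-\sum_j\big(y_j^2-Q_j(x)\big)^2 .
$$
Its leading form is nonpositive, and $\partial^2_{y_j}\psi=4Q_j(x)-12y_j^2$. If the Hessian is positive semidefinite at some point, then all $Q_j$ are nonnegative there, and the formula is satisfiable by (5.2). If a sign vector $a$ satisfies the formula, the Hessian at $(a,0)$ is positive definite for a sufficiently large, polynomially bounded $K$. So in the class of Corollary 4.5, it is NP-hard to decide whether the Hessian is positive semidefinite anywhere.

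## 6. Conclusion and Future Work

The tractability of local minimization extends from cubics to quartics whose leading form is at most $\frac\sigma4\|x\|^4$, as long as the minimizers sought have curvature at least $(1+\delta)\sigma R^2$ for a fixed $\delta>0$. At curvature $\sigma R^2/(1+\delta)$ the problem is NP-hard. Both statements hold for AR3 models. In terms of these parameters, this determines when the quartic oracle asked for in [8] exists.

The results concern the cost of the oracle, and we make no claim about the evaluation complexity of an outer method. The algorithm runs the ellipsoid method in dimension $O(n^2)$ and has not been implemented. It would be useful to replace this step by a first-order or interior-point scheme based on (3.2). It also remains open whether the running time can be made polynomial in $1/\delta$. By Remark 4.6, that would give polynomial time at the threshold itself.

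## Appendix A. Proof of the Parity-Check Lemma

We use the following facts about the Garcia–Stichtenoth tower [11] and its one-point codes [18]. Let $r$ be a fixed prime power and $\mathbb F$ the field with $r^2$ elements. For each $j\ge1$ there is a function field over $\mathbb F$ of genus at most $r^j$, with a rational place $P_\infty$ and $L=(r-1)r^j$ further rational places. For $e<L$, let $\mathcal C(e)\subseteq\mathbb F^L$ consist of the evaluations at those places of the functions whose only pole is at $P_\infty$, of order at most $e$. Then:

- $\dim\mathcal C(e)\ge e+1-r^j$;
- every nonzero word of $\mathcal C(e)$ has at most $e$ zero entries;
- if $2e<L$, coordinatewise products of two words of $\mathcal C(e)$ lie in $\mathcal C(2e)$;
- a generator matrix of $\mathcal C(e)$ can be computed in time polynomial in $L$.

*Proof of Lemma 5.1.*

**The coordinates.** Fix a power of two $r$ with $r-1\ge4/\eta$. Let $j\ge1$ be minimal with $2^{r^j}\ge k_0$, so that $L=O_\eta(\log k_0)$. The code $\mathcal C(2r^j)$ has dimension $k\ge r^j$. Take a generator matrix in systematic form. Its columns $v_1,\dots,v_L\in\mathbb F^k$ include the standard basis vectors.

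Let $V$ be the $\mathbb F$-span of the matrices $D_i=v_iv_i^\top$. It contains all diagonal $k\times k$ matrices. If $\phi$ is a nonzero linear functional on $V$, then $(\phi(D_i))_{i\le L}$ is a nonzero linear combination of products of rows of the generator matrix. It therefore lies in $\mathcal C(4r^j)$, and
$$
\frac{|\{i:\phi(D_i)=0\}|}{L}\le\frac4{r-1}\le\eta. \tag{A.1}
$$
Our coordinates are the elements of $\mathbb F^*\times V$. Their number $n$ satisfies $k_0\le n\le|\mathbb F|^{L+1}=k_0^{O_\eta(1)}$.

**The distribution.** Choose independently and uniformly a matrix $M\in V$, an index $i\le L$, and a triple $(\alpha_1,\alpha_2,\alpha_3)$ of nonzero field elements with sum zero. Then choose $(t_1,t_2,t_3)\in\mathbb F^3$ uniformly subject to $\sum_b\alpha_bt_b=0$. Let $p$ be the law of the three coordinates
$$
(\alpha_b,\ M+t_bD_i),\qquad b=1,2,3 .
$$
In characteristic two the $\alpha_b$ are distinct, so the three coordinates are distinct. The law is symmetric and has uniform marginals, which proves item 1. It can be tabulated in time $k_0^{O_\eta(1)}$.

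**Expansion.** The matrix $A$ is the transition matrix from the first coordinate of the triple to the second. The pair $(t_1,t_2)$ is uniform on $\mathbb F^2$ and independent of the $\alpha_b$. Hence $A=A_1\otimes A_2$, where $A_1$ moves to a uniformly chosen different element of $\mathbb F^*$, and $A_2$ adds $tD_i$ with $t$ and $i$ uniform.

The eigenvalues of $A_1$ are $1$, on the constants, and $-1/(|\mathbb F|-2)$. Let $\operatorname{tr}:\mathbb F\to\mathbb F_2$ be the field trace. The characters $M\mapsto(-1)^{\operatorname{tr}\phi(M)}$, with $\phi$ linear, form an eigenbasis of $A_2$. The eigenvalue of such a character is the fraction of indices $i$ with $\phi(D_i)=0$. By (A.1), it lies in $[0,\eta]$ when $\phi\neq0$. So every eigenvalue of $A$ on the orthogonal complement of $\mathbf 1$ is at most $\eta$. This proves item 2.

**Codewords.** Let $P$ be any $\mathbb F$-linear combination of the principal minors of a $k\times k$ matrix, including the empty minor $1$. A determinant is affine along any direction of rank at most one. Thus $t\mapsto P(M+tD_i)$ is affine, and the relations $\sum_b\alpha_b=\sum_b\alpha_bt_b=0$ give
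$$
\sum_{b=1}^3\alpha_b\,P(M+t_bD_i)=0 .
$$
Consequently, the vector $a(\alpha,M)=(-1)^{\operatorname{tr}(\alpha P(M))}$ has product one on every triple in the support of $p$.

On diagonal matrices, the principal minors are all the multilinear monomials in the diagonal entries. So $P$ can be chosen to take arbitrary prescribed values in $\mathbb F_2$ at the $2^k$ matrices $\operatorname{diag}(\zeta)$ with $\zeta\in\{0,1\}^k$. Fix $\alpha_0$ with $\operatorname{tr}\alpha_0=1$. The signs $a(\alpha_0,\operatorname{diag}(\zeta))$ can then be prescribed freely. Since $2^k\ge k_0$, numbering these coordinates first proves item 3. ∎

## References

1. A. A. Ahmadi, A. Chaudhry and J. Zhang, *Higher-order Newton methods with polynomial work per iteration*, Adv. Math. 452 (2024).
2. A. A. Ahmadi and G. Hall, *On approximate computation of critical points*, arXiv:2601.21917, 2026.
3. A. A. Ahmadi and J. Zhang, *Complexity aspects of local minima and related notions*, Adv. Math. 397 (2022).
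4. A. A. Ahmadi and J. Zhang, *On the complexity of finding a local minimizer of a quadratic function over a polytope*, Math. Program. 195 (2022).
5. I. Anagnostides, G. Farina, T. Sandholm and B. H. Zhang, *A polynomial-time algorithm for variational inequalities under the Minty condition*, preprint, 2025.
6. B. Barak, J. A. Kelner and D. Steurer, *Rounding sum-of-squares relaxations*, STOC 2014.
7. E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos and Ph. L. Toint, *Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models*, Math. Program. 163 (2017).
8. Y. Cai, W. Zhu, C. Cartis and G. Zardini, *A globally convergent third-order Newton method via unified semidefinite programming subproblems*, arXiv:2603.09682, 2026.
9. I. Diakonikolas, D. M. Kane and A. Stewart, *List-decodable robust mean estimation and learning mixtures of spherical Gaussians*, STOC 2018.
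10. Y. Dikstein, S. Liu and A. Wigderson, *Sparser abelian high dimensional expanders*, CCC 2025.
11. A. Garcia and H. Stichtenoth, *On the asymptotic behaviour of some towers of function fields over finite fields*, J. Number Theory 61 (1996).
12. L. Golowich, *From Grassmannian to simplicial high-dimensional expanders*, FOCS 2023.
13. M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
14. C. He and S. Zhang, *Proximal point Newton methods for nonconvex optimization*, arXiv:2610.36256, 2026.
15. O. Hinder, *Cutting plane methods can be extended into nonconvex optimization*, COLT 2018.
16. Yu. Nesterov, *Implementable tensor methods in unconstrained convex optimization*, Math. Program. 186 (2021).
17. R. A. Rankin, *The closest packing of spherical caps in n dimensions*, Proc. Glasgow Math. Assoc. 2 (1955).
18. K. W. Shum, I. Aleshnikov, P. V. Kumar, H. Stichtenoth and V. Deolalikar, *A low-complexity algorithm for the construction of algebraic-geometric codes better than the Gilbert–Varshamov bound*, IEEE Trans. Inform. Theory 47 (2001).
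19. O. Silina and J. Zhang, *An unregularized third order Newton method*, arXiv:2209.10051, 2022.
20. W. Zhu and C. Cartis, *Sufficiently regularized nonnegative quartic polynomials are sum-of-squares*, arXiv:2601.20418, 2026.
21. *Interior point methods for local cubic minimization*, arXiv:2612.10586, 2026.
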